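# Conjugate Projective Limits by Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Orbanz's *Conjugate Projective Limits* has two parts. The first passes posterior indices and conjugacy from a projective family of Bayesian models to its limit. We prove it in full generality from a single least-squares inequality, without forming a projective limit of posteriors. The second part is a converse, and we show that it is false as stated: a conjugate limit model need not have any marginal that is closed under sampling. We prove its conclusions, by equally short arguments, under two conditions that the original proof takes for granted. Both conditions are necessary for the full converse.

## 1. Introduction

For priors such as the Dirichlet process, the posterior is usually found by updating finite-dimensional marginals and assembling the results. Orbanz [9, Theorem 3] turned this method into a general theorem, whose two assertions are as follows. The terminology is recalled in Secs. 2 and 3.

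**(I)** Suppose the members of a projective family of Bayesian models have posterior indices $T_I^{(n)}$ that commute with the projections. Then the limit $T_D^{(n)}$ of these maps is a posterior index of the limit model. If the marginals are conjugate under $T_I^{(n)}$, the limit is conjugate under $T_D^{(n)}$.

**(II)** Suppose the limit is conjugate under $T_D^{(n)}$, and the canonical maps $f_I$ on observations and $h_I$ on hyperparameters are surjective. Then the marginals are closed under sampling. If each of these maps is also open or closed, the marginals are conjugate under indices satisfying
$$T_I^{(n)}\circ(f_I^n\otimes h_I)=h_I\circ T_D^{(n)}. \tag{1.1}$$

Our aim is a simpler proof. The starting point is that a posterior probability is the best mean-square predictor of an indicator variable. If no finite-dimensional part of the data predicts better than the index does, then by approximation neither do the full data.

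### 1.1. Summary of Results

The proof of (I) in [9] builds auxiliary kernels on the range of the limit index and argues that they are projective. It then uses a conditional extension theorem twice, to assemble the kernels and to identify the result as the posterior. All of these steps can be omitted.

1. Assertion (I) holds with no added hypothesis, and follows from the nearest-point property of conditional expectation (Theorem 1).

We do not prove (II) as printed, because it is false.

2. Under all hypotheses of (II), every marginal can fail to be closed under sampling (Example 1). Identity (1.1) already fails for a bivariate Gaussian model (Example 2).

Two steps in [9] are responsible. Its Sec. 4.2 asserts that posteriors always commute with projections. The selection lemma in its Appendix B omits the requirement that a map be constant on the fibres along which it is pushed forward. With these two conditions stated, the converse holds, and openness and closedness are not needed.

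3. If posteriors commute with projections, the marginals of a conjugate limit are conjugate, even without surjectivity. For surjective canonical maps, the entire conclusion of (II) holds if and only if the right-hand side of (1.1) is constant on the fibres of $f_I^n\otimes h_I$ (Theorem 2).

The original proof of (I) also relies on the commutation claim, so Theorem 1 closes a gap there as well.

### 1.2. Related Work

The framework, the notion of a posterior index and assertion (I) are due to Orbanz [8, 9]. We know of no later proof of the general theorem, and of no earlier correction of (II).

The closest precedent for our argument concerns the Dirichlet process. Ferguson [2] obtained its posterior from finite partitions, and Ghosal [4] passes from cell counts to exact observations by martingale convergence. Our least-squares step is the Hilbert space form of that classical idea. The treatment of sufficiency and of reductions of Bayesian experiments by conditional independence is developed by Florens, Mouchart and Rolin [3], and condition (3.4) below is of that type. The device of randomizing and then fixing the random seed, used in Theorem 2, is also standard.

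Jacobs [5] expresses conjugacy as an identity between joint distributions. Vaccarino [10, Proposition 7.4] shows that posteriors under coherent priors commute with maps of the parameter. There the data remain unchanged, whereas here they are projected too.

### 1.3. Outline

Sec. 2 defines the limit model. Sec. 3 proves the two theorems, and Sec. 4 gives the counterexamples. The textbook facts we use are stated as (A1)–(A4) in Appendix A. No result of [9] is assumed.

### 1.4. Notation and Assumptions

The index set $(D,\preceq)$ is countable and directed. Observations, parameters and hyperparameters take values in projective systems of Polish spaces
$$\langle\mathcal X_I,f_{JI}\rangle,\qquad\langle\mathcal T_I,g_{JI}\rangle,\qquad\langle\mathcal Y_I,h_{JI}\rangle$$
with continuous projections. The limits $\mathcal X_D,\mathcal T_D,\mathcal Y_D$ are Polish, and their canonical maps are $f_I,g_I,h_I$. The *cylinders* $g_I^{-1}A$, with $I\in D$ and $A\subset\mathcal T_I$ Borel, form an algebra that generates the Borel sets of $\mathcal T_D$. The same holds in the other systems.

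A *kernel* $k(A,w)$ is a probability measure in $A$ and measurable in $w$. As in [9], all random variables live on one probability space, and identities between conditional probabilities hold almost surely. We write $L^2(Z)$ for the space of square-integrable $\sigma(Z)$-measurable variables, and $\|\cdot\|$ for its norm.

## 2. Projective Limits of Bayesian Models

The following lemma is the extension theorem [9, Theorem 1]. We need it only to define the limit model, and include the pointwise argument for completeness.

**Lemma 1.** *Let $k_I$ be kernels from a measurable space $E$ to $\mathcal T_I$ such that $k_J(g_{JI}^{-1}A,\cdot)=k_I(A,\cdot)$ for all $I\preceq J$ and Borel $A$. Then there is a unique kernel $k_D$ from $E$ to $\mathcal T_D$ with $k_D(g_I^{-1}A,\cdot)=k_I(A,\cdot)$. The same is true if the identities and uniqueness are read almost everywhere under a probability measure on $E$.*

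*Proof.* Define $k_D(\cdot,e)$ for each $e$ by (A1). The sets $C$ for which $k_D(C,\cdot)$ is measurable form a Dynkin system containing the cylinders, so $k_D$ is a kernel.

In the almost-everywhere case, projectivity at $e$ can be tested on countable generating algebras, so it holds on a measurable set $G$ of measure one. Fix $e_0\in G$, replace $k_I(\cdot,e)$ by $k_I(\cdot,e_0)$ for $e\notin G$, and apply the first case. Uniqueness holds because countably many cylinders determine a measure. ∎

A Bayesian model at level $I$ consists of a likelihood kernel $P_I$ from $\mathcal T_I$ to $\mathcal X_I$ and a prior kernel $Q_I$ from $\mathcal Y_I$ to $\mathcal T_I$. The family of models is *projective* if, for $I\preceq J$,
$$P_J(f_{JI}^{-1}B,\theta)=P_I(B,g_{JI}\theta),\qquad Q_J(g_{JI}^{-1}A,y)=Q_I(A,h_{JI}y). \tag{2.1}$$
Lemma 1, with $E=\mathcal T_D$ and $E=\mathcal Y_D$, yields the *limit model* $(P_D,Q_D)$. In particular,
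$$Q_D(g_I^{-1}A,y)=Q_I(A,h_Iy). \tag{2.2}$$

Let $Y_D$ have any law, and draw $\Theta_D$ from $Q_D(\cdot,Y_D)$. Given both, draw $X_D^{(1)},X_D^{(2)},\dots$ independently from $P_D(\cdot,\Theta_D)$. The projections $Y_I,\Theta_I,X_I^{(j)}$ then follow the *marginal model* $(P_I,Q_I)$. We abbreviate $X_I^n=(X_I^{(1)},\dots,X_I^{(n)})$.

Conjugacy evaluates the prior at updated hyperparameters, which may lie in a null set for the law of $Y_D$. We therefore take (2.1) to hold at every point. The definition in [9] requires it only almost surely, and Remark 1 shows that (I) holds under that convention too.

## 3. Conjugacy

### 3.1. Posterior Indices

**Definition 1** ([9]). Measurable maps $T^{(n)}:\mathcal X^n\times\mathcal Y\to\mathcal W$ into a Polish space form a *posterior index* of a model $(P,Q)$ if a single kernel $k$ satisfies
$$\mathbb P[\Theta\in A\mid X^n,Y]=k\bigl(A,T^{(n)}(X^n,Y)\bigr)$$
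for all $n$ and all Borel $A$. The model is *conjugate* under the index if the maps take values in $\mathcal Y$ and one can take $k=Q$. It is *closed under sampling* if each posterior almost surely belongs to $\{Q(\cdot,y):y\in\mathcal Y\}$. Conjugacy implies closure under sampling.

To treat all sample sizes at once, we make the sample size random. Enlarge the probability space by an independent variable $N$ with $\mathbb P(N=n)>0$ for all $n\ge1$, and put
$$Z:=(N,X^N,Y),\qquad\text{with values in the Polish space }\ \mathcal Z:=\bigsqcup_n\,\mathcal X^n\times\mathcal Y.$$
A family $(T^{(n)})_n$ is now one measurable map $T$ on $\mathcal Z$. On $\{N=n\}$, independence gives $\mathbb P[\Theta\in A\mid Z]=\mathbb P[\Theta\in A\mid X^n,Y]$. Hence $T$ is a posterior index with kernel $k$ exactly when
$$\mathbb P[\Theta\in A\mid Z]=k(A,T(Z))\qquad\text{for all Borel }A. \tag{3.1}$$

In a projective family, let $p_{JI}:\mathcal Z_J\to\mathcal Z_I$ and $p_I:\mathcal Z_D\to\mathcal Z_I$ act on the $n$th component as $f_{JI}^n\otimes h_{JI}$ and $f_I^n\otimes h_I$. Then $Z_I=p_IZ_D$, and the $\sigma$-algebras $\sigma(Z_I)$ increase with $I$ and generate $\sigma(Z_D)$. The index spaces $\mathcal W_I$ are taken to form a projective system, with maps again denoted $h_{JI}$ and $h_I$. In the conjugate case we take $\mathcal W_I=\mathcal Y_I$.

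### 3.2. From the Marginals to the Limit

**Theorem 1** (Assertion (I)). *Let $T_I:\mathcal Z_I\to\mathcal W_I$ be posterior indices of the marginal models, with $T_I\circ p_{JI}=h_{JI}\circ T_J$ for $I\preceq J$. Then their projective limit*
$$T_D(z):=\bigl(T_I(p_Iz)\bigr)_{I\in D}$$
*is a posterior index of the limit model. If each marginal is conjugate under $T_I$, the limit is conjugate under $T_D$.*

*Proof.* The coordinates of $T_D$ are compatible and measurable, so $T_D$ is a measurable map into $\mathcal W_D$. Put $W:=T_D(Z_D)$, so that $h_JW=T_J(Z_J)$. Let $k_J$ be the kernel belonging to $T_J$, and let $k$ be a conditional law of $\Theta_D$ given $W$, as in (A2).

Fix a cylinder $C=g_I^{-1}A$, and set $U:=1_C(\Theta_D)$ and $V:=k(C,W)$. For $J\succeq I$, the hypothesis at level $J$ reads
$$\mathbb E[U\mid Z_J]=k_J(g_{JI}^{-1}A,\,h_JW). \tag{3.2}$$
This is a function of $W$, and $V=\mathbb E[U\mid W]$ is the function of $W$ nearest to $U$. Therefore
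$$\|U-V\|\ \le\ \bigl\|U-\mathbb E[U\mid Z_J]\bigr\|\ \le\ \|U-H\|\qquad\text{for all }H\in L^2(Z_J). \tag{3.3}$$
By (A3), the union of the spaces $L^2(Z_J)$, $J\succeq I$, is dense in $L^2(Z_D)$. Thus $V$, which lies in $L^2(Z_D)$, is the point of that space nearest to $U$. In other words,
$$\mathbb P[\Theta_D\in C\mid Z_D]=k(C,W).$$
The sets $C$ satisfying this identity form a Dynkin system, so it extends from cylinders to all Borel sets. This is (3.1).

In the conjugate case, take $k:=Q_D$ instead. Since $k_J=Q_J$, equations (2.2) and (3.2) give $V=\mathbb E[U\mid Z_J]$. So (3.3) holds again, and the same conclusion follows. ∎

*Remark 1* (Almost sure projectivity). Suppose (2.1) holds only almost surely. The proof of the first claim is unchanged, since it does not use (2.2). The limit prior is now defined only up to a null set, and the second claim says that it has a conjugate version.

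To obtain one, let $N$ also take the value $0$, and set $T_I^{(0)}:=\mathrm{Id}_{\mathcal Y_I}$. The extended maps are still projective posterior indices with kernels $Q_I$. The first claim therefore gives one kernel $k$ for all $n\ge0$. The case $n=0$ says that $k$ is a version of the limit prior, and the cases $n\ge1$ say that this version is conjugate under $T_D$.

### 3.3. From the Limit to the Marginals

Suppose now that the limit is conjugate under $T_D$. Fix $I\in D$ and write $S:=h_I\circ T_D$, so that (1.1) becomes $T_I\circ p_I=S$. The two conditions from Sec. 1.1 are the *commutation condition*
$$\mathbb P[\Theta_I\in A\mid Z_D]=\mathbb P[\Theta_I\in A\mid Z_I]\qquad\text{for all Borel }A, \tag{3.4}$$
and the *fibre condition*
$$p_Iz=p_Iz'\quad\Longrightarrow\quad S(z)=S(z'). \tag{3.5}$$

**Theorem 2** (Assertion (II), corrected). *Let the limit model be conjugate under $T_D$.*

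1. *Condition (3.4) holds if and only if the marginal at $I$ is conjugate under an index $T_I$ with*
$$Q_I(\cdot,T_I(Z_I))=Q_I(\cdot,S(Z_D))\quad\text{almost surely}. \tag{3.6}$$
*In that case the marginal is closed under sampling. If moreover $y\mapsto Q_I(\cdot,y)$ is injective, (1.1) holds almost surely.*

2. *Let $f_I$ and $h_I$ be surjective. Condition (3.5) holds if and only if the marginal at $I$ is conjugate under an index that satisfies (1.1) everywhere.*

*Proof.* Conjugacy of the limit and (2.2) give
$$\mathbb P[\Theta_I\in A\mid Z_D]=Q_I(A,S(Z_D)). \tag{3.7}$$

(1) If the marginal is conjugate under $T_I$, then (3.6) and (3.7) give (3.4). Conversely, assume (3.4), and let $\rho$ be a conditional law of $\Theta_I$ given $Z_I$. Equality of measures can be tested on a countable algebra, so
$$R:=\{(z,y)\in\mathcal Z_I\times\mathcal Y_I:\ Q_I(\cdot,y)=\rho(\cdot,z)\}$$
is Borel. By (3.4) and (3.7), it contains $(Z_I,S(Z_D))$ almost surely.

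By (A2), this pair has the same law as $(Z_I,\varphi(Z_I,\xi))$, where $\varphi$ is measurable and $\xi$ is an independent uniform variable. Fubini's theorem yields a number $u$ such that $(Z_I,\varphi(Z_I,u))\in R$ almost surely. Then $T_I:=\varphi(\cdot,u)$ is a conjugate index, and both sides of (3.6) equal $\rho(\cdot,Z_I)$. The remaining two claims follow at once.

(2) Identity (1.1) clearly implies (3.5). Conversely, $p_I$ is surjective, so (3.5) defines a unique map $T_I$ with $T_I\circ p_I=S$. For Borel $B$, the set $T_I^{-1}B=p_I(S^{-1}B)$ and its complement $p_I(S^{-1}B^c)$ are continuous images of Borel sets. Hence $T_I$ is measurable by (A4). The right-hand side of (3.7) now equals $Q_I(A,T_I(Z_I))$, and conditioning both sides on $Z_I$ shows that the marginal is conjugate under $T_I$. ∎

The full conclusion of (II) implies both (3.5) and (3.6), and hence also (3.4). So any hypothesis that yields that conclusion must imply both conditions.

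## 4. Examples

Each example below satisfies all hypotheses of (II), with (2.1) valid at every point. The first refutes the weakest conclusion of (II).

**Example 1** (No marginal is closed under sampling). Let $D=\{1,2,\dots\}$ and
$$\mathcal X_m=\{0,1\}^m,\qquad\mathcal T_m=\{\tfrac13,\tfrac23\},\qquad\mathcal Y_m=\{0,\tfrac12,1\}.$$
Observations are projected by truncation, and all other projections are identities. The canonical maps are surjective, open and closed. Let $P_m(\cdot,\theta)$ be the law of $m$ independent Bernoulli$(\theta)$ variables, let $Q_m(\{\tfrac23\},y)=y$, and let $Y_D$ be uniform. Both the parameter and the hyperparameter are identifiable.

One observation from the limit model is an infinite sequence of coin tosses. Put $T_D=1$ if the frequency of ones in the first observation converges to $\frac23$, and $T_D=0$ otherwise. By the law of large numbers, $\Theta_D$ is almost surely determined by the data, and the posterior is $\delta_{\Theta_D}=Q_D(\cdot,T_D(Z_D))$. So the limit is conjugate.

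At level $m$, take $n=1$ and consider the event $\{Y_m=\frac12,\ X_m^{(1)}=(1,\dots,1)\}$, which has positive probability. On this event the posterior mass of $\frac23$ is
$$\frac{2^m}{2^m+1}\notin\{0,\tfrac12,1\}.$$
Hence no marginal is closed under sampling.

Identity (1.1) can also fail when all marginals are conjugate.

**Example 2** (Correlated Gaussian prior). Let $D=\{1,2\}$ and $\mathcal X_m=\mathcal T_m=\mathbb R^m$. An observation is the parameter plus standard Gaussian noise. The priors are Gaussian, indexed by their mean and positive definite covariance matrix. The projections keep the first coordinate and the upper left matrix entry, and are surjective and open. Both models are conjugate.

Take prior mean zero and covariance $\Sigma$, where
$$\Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\text{so that}\qquad\Sigma(\Sigma+\mathrm{Id})^{-1}=\frac18\begin{pmatrix}5&1\\1&5\end{pmatrix}.$$
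After one observation $(x_1,x_2)$, the posterior mean of the first parameter coordinate is $(5x_1+x_2)/8$. In the marginal model it is $2x_1/3$. These differ almost surely, so (3.4) fails, and no conjugate indices satisfy (1.1), even almost surely.

The identity maps $T_m=\mathrm{Id}_{\mathcal Z_m}$ are nevertheless projective posterior indices. Thus the hypothesis of the first claim in (I) does not make the posteriors projective.

Finally, commutation alone does not give (1.1).

**Example 3** (A redundant hyperparameter). Let $D=\{1,2\}$, and let $\mathcal T_1$, $\mathcal T_2$ and $\mathcal X_1$ be single points. Let $\mathcal X_2=\mathcal Y_1=\mathcal Y_2=\{0,1\}$ with $h_{21}=\mathrm{Id}$, and let the observations at level $2$ be fair coin tosses. All priors and posteriors are trivial, so (3.4) holds and the limit is conjugate under $T_D^{(n)}(x,y):=x^{(1)}$. This variable is not almost surely a function of $Z_1$. The injectivity assumption in Theorem 2(1) therefore cannot be dropped.

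## 5. Discussion

The two directions differ because the full data can be approximated by their projections, while any single projection may lose information. Without further assumptions, conditioning (3.7) on $Z_I$ gives only
$$\mathbb P[\Theta_I\in A\mid Z_I]=\mathbb E\bigl[Q_I(A,S(Z_D))\bigm|Z_I\bigr].$$
The marginal posteriors of a conjugate model are thus always *mixtures* of priors, and Example 1 shows that such a mixture can leave the family.

The construction of models uses only the forward direction. For example, let $s_I$ be sufficient statistics of exponential families that are compatible under linear projections. The canonical updates $(\lambda,\gamma_I)\mapsto(\lambda+n,\ \gamma_I+\sum_j s_I(x_I^{(j)}))$ are then projective. If the models form a projective family, Theorem 1 shows that the limit has an update of the same form, as in [9, Corollary 2].

## Appendix A. Standard Facts

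**(A1) Kolmogorov–Bochner extension** [1]. A projective family of probability measures on a countable directed projective system of Polish spaces is the family of marginals of a unique probability measure on the limit. This is used only in Lemma 1.

**(A2) Conditional laws** [6, Theorem 6.3 and Lemma 3.22]. For random variables $\zeta,\eta$ in Polish spaces, there is a kernel $k$ with $\mathbb P[\eta\in A\mid\zeta]=k(A,\zeta)$. There is also a jointly measurable $\varphi$ such that $\varphi(z,\xi)$ has law $k(\cdot,z)$ when $\xi$ is uniform on $[0,1]$. For real $\eta$, this is the conditional quantile function. If $\xi$ is independent of $\zeta$, then $(\zeta,\varphi(\zeta,\xi))$ has the law of $(\zeta,\eta)$.

**(A3) Least squares.** For square-integrable $U$, the variable $\mathbb E[U\mid Z]$ is the unique point of $L^2(Z)$ nearest to $U$. If an upward directed family of $\sigma$-algebras $\mathcal F_J$ generates $\mathcal F$, then $\bigcup_JL^2(\mathcal F_J)$ is dense in $L^2(\mathcal F)$. Indeed, its closure is a linear space, and the events whose indicators lie in that space form a Dynkin system containing the algebra $\bigcup_J\mathcal F_J$.

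**(A4) Souslin's theorem** [7, 14.4 and 14.11]. A subset of a Polish space is Borel if both it and its complement are continuous images of Borel subsets of Polish spaces. This is used only for the measurability of $T_I$ in Theorem 2(2), the step at which [9] invokes the Kuratowski–Ryll-Nardzewski selection theorem.
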